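# From Prediction to Exploration: Near-Optimal Regret for LLM Agents with a Black-Box Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) that predicts its environment well does not thereby know how to explore it. We determine how much regret a given amount of prediction error costs. The setting is a discounted Markov decision process (MDP) without resets, with countably many states, finitely many actions and bounded rewards.

The answer depends on the *volumes* $v_n$ of the true environment, which measure how much discounted occupancy $n$ policies can cover from a common state. We construct an agent that uses the LLM only as a next-step predictor. It needs no prior, no model class and no knowledge of $v_n$. If the LLM's expected cumulative squared Hellinger error is within a given budget $\mathcal E\ge1$, the regret after $T$ steps is at most

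$$\min_{n\ge1}\{Tv_n/n+n\mathcal E\},$$

up to logarithms and powers of the effective horizon. For large $T$ and $\log(2T)\le\mathcal E\le T$, we prove a matching lower bound for every transition kernel, after adding periodic restarts and optional bets. It holds even for an exactly Bayesian LLM.

In the same range, for a fixed number $A\ge2$ of actions and a fixed discount $\gamma$, the worst-case optimal Bayesian regret over priors of entropy at most $\mathcal E$ is

$$\widetilde\Theta(T^\alpha\mathcal E^{1-\alpha}),\qquad \alpha=\max\Big\{\frac12,\ \frac{\log A}{\log(A/\gamma)}\Big\}.$$

So prior entropy alone gives $\widetilde O(\sqrt T)$ regret exactly when $\gamma A\le1$. Our general agent is not known to be computationally efficient. We give two variants with polynomial cost, one of which attains the exponent $\alpha$ using only samples from the LLM.

## 1 Introduction

A frozen LLM can predict the consequences of an action, and its predictions improve as feedback enters its context. Liu et al. (2023) built the agent RAFA ("reason for future, act for now") on this observation, and asked how few interactions such an agent needs.

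Their starting claim is only that predictions improve with feedback. Their $\sqrt T$ regret bounds require considerably more. The LLM must reproduce a Bayesian posterior, exactly or approximately, and information gains must satisfy a regularity condition. In addition, the agent needs a concentrability condition on its own errors, an information-gain bonus, or a posterior sampler.

This leaves the underlying question open. Suppose we know only that the LLM predicts well on the transitions it is shown. What regret can an agent guarantee, and which property of the environment decides the answer?

There are two obstacles. First, accuracy on visited states says nothing about unvisited ones, and a black-box predictor does not report what it is unsure of. Second, the predicted environment need not share any structure with the true one. It may contain invented shortcuts and enormous invented regions, so exploring all of it can be ruinously expensive.

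We overcome both by reasoning about a *committee* of $n$ plans. The committee is chosen to have high predicted reward and to represent the reachable state-action pairs proportionally. The agent follows a random member. Proportionality ensures that a better policy cannot stay hidden unless the LLM makes errors on the data collected. The price of this protection is the committee's predicted volume divided by $n$. If that volume is hallucinated, executing the committee exposes prediction errors that pay for it. Only the volume of the true environment remains in the bound.

Our contributions are as follows.

**(a)** We give one agent with a regret bound for every MDP in our setting and every predictor (Theorem 4.4). It adapts to the unknown volumes, and its bound degrades linearly if the LLM exceeds the error budget.

**(b)** We show that the volumes are the right quantity. On the version of any transition kernel with restarts and bets, the bound is tight up to logarithms and horizon factors (Theorem 4.5). We also find the optimal exponent when nothing is assumed about the dynamics (Theorem 4.6).

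**(c)** We give two efficient variants. For finite MDPs, the first has polynomial cost in the size of the predicted model. It keeps the bound for deterministic dynamics and gives $\sqrt T$ regret for bounded volumes, up to horizon factors and logarithms, including that of the model's size (Theorem 4.7). For fixed $A$ and $\gamma$, the second attains the optimal exponent with polynomially many LLM samples, whatever the number of states (Theorem 4.8).

### 1.1 Literature

**Acting with LLMs.** We use the interaction protocol and regret criterion of Liu et al. (2023). Later work implements posterior sampling with LLMs (Arumugam and Griffiths, 2025; RACER, 2026), or studies curiosity rewards computed from an in-context learner (Elmoznino et al., 2026). Our guarantee requires no Bayesian interpretation of the LLM. It does not subsume bounds that exploit a known parametric prior.

**Reducing Decisions to Prediction.** In contextual bandits, inverse gap weighting turns any online predictor into a low-regret learner (Abe and Long, 1999; Foster and Rakhlin, 2020). Theorem 4.4 is a counterpart for MDPs. Foster et al. (2021) give a general episodic reduction that solves a minimax problem over a known model class. Levy et al. (2023) and Qian et al. (2024) give oracle-based algorithms for episodic contextual MDPs, with regret polynomial in the number of states.

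**Coverability.** The closest work concerns coverability. Our $v_\infty$ is a discounted version of the coefficient of Xie et al. (2023), measured from the current state. The ratio $d^2/(d+D)$ in our proofs is, up to scaling, the $L_1$-coverage objective of Amortila et al. (2024). The learning guarantees in those papers are episodic and use realizable function classes. We allow arbitrary predicted models, no resets and infinite coverability, and we prove a lower bound for each kernel.

**General Environments.** Leike et al. (2016) prove asymptotic optimality in countable classes of environments, without a rate. Lattimore et al. (2013) obtain sample complexity nearly linear in the size of a finite class. For fixed $A$ and $\gamma$, our rates depend on the logarithm of that size. Bubeck and Munos (2010) find a threshold at $\gamma\sqrt A=1$ for open-loop planning, where exploration is free. Exploration is charged in our setting, and the threshold is different.

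**Borrowed Techniques.** Replanning at geometric times appears in Xu et al. (2024). The committee objective is Thiele's proportional approval rule, and its swap analysis follows Aziz et al. (2018). Lemma B.1 is a variant of the Hellinger change-of-measure arguments of Foster et al. (2021). Our lower bound combines independent instances, as in Agarwal et al. (2012). The sampling variant uses exploration of random duration (cf. Dabney et al., 2021) and the multilevel estimator of Beck et al. (2023).

### 1.2 Notations

We write $h=1/(1-\gamma)$ and $\langle d,f\rangle=\sum_xd(x)f(x)$, and set $0/0=0$. Hats mark quantities computed in the predicted MDP. Logarithms are natural, and $C$ denotes an absolute constant. In $\widetilde O,\widetilde\Omega,\widetilde\Theta$ we hide powers of $\log(2T)$ and constants depending on $A$ and $\gamma$.

## 2 Bridging Prediction and Exploration

**Interaction Protocol.** The state space $\mathcal S$ is countable and the action space $\mathcal A$ has size $A\ge2$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $\gamma\in(0,1)$. Playing $x_t=(s_t,a_t)$ produces $(r_t,s_{t+1})\sim M(\cdot\mid x_t)$, where rewards lie in a countable subset of $[0,1]$. We write $P$ for the transition kernel and $r(x)$ for the mean reward. The agent cannot reset the environment. Taking states to be histories covers partially observed environments.

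**Value Function.** Policies may be randomized and history-dependent. Let $V^\pi,V^\star,Q^\star$ be the usual discounted values, and let $\pi^\star$ be a deterministic stationary optimal policy. With $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)\in[0,h]$, telescoping gives

$$V^\star(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\,\mathrm{gap}(x_t).\tag{1}$$

The occupancy $d^\pi_s(x)=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi_s(x_t=x)$ is a probability measure. When $s$ is fixed we omit it, and write $J(\pi)=\langle d^\pi,r\rangle=V^\pi(s)/h$. For a distribution $p$ over policies, $d^p$ and $J(p)$ denote averages.

**Volume.** The $n$-th volume of the environment is

$$v_n=\sup_{s}\ \sup_{\pi_1,\dots,\pi_n}\ \sum_{x}\max_{i\le n}d_s^{\pi_i}(x).\tag{2}$$

Equivalently, it is the supremum of $\sum_id^{\pi_i}_s(X_i)$ over states, policies and disjoint sets $X_1,\dots,X_n\subseteq\mathcal X$. Hence $1\le v_n\le n$. Dropping the smallest term shows that $v_n/n$ is nonincreasing. We set $v_\infty=\sup_nv_n$.

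Volume is local, so it can be bounded in a world where no state is ever revisited. Suppose the state consists of an arbitrary uncontrolled context and a position in $\mathbb Z^k$ that moves by at most one unit per step. Then $v_\infty\le A(1-\gamma)\sum_t\gamma^t(2t+1)^k<\infty$. In contrast, the infinite $A$-ary tree has $v_\infty=\infty$ when $\gamma A\ge1$.

**Sample Efficiency.** At time $t$ the agent holds a plan $\pi_t$ for the future and takes its first action. The regret is

$$\mathfrak R(T)=\mathbb E\sum_{t<T}\big[V^\star(s_t)-V^{\pi_t}(s_t)\big].$$

Its average over a prior on $M$ is the Bayesian regret. Our plans are deterministic and stationary, as in Liu et al. (2023), except in Theorem 4.8. By (1), every agent satisfies $\mathfrak R(T)\ge\mathbb E\sum_{t<T}\mathrm{gap}(x_t)$.

**Role of the LLM.** The LLM is an arbitrary map from a memory buffer of transitions to a kernel $\widehat M$. Its error at $x$ is

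$$\varepsilon(x)=\sum_{\xi}\Big(\sqrt{M(\xi\mid x)}-\sqrt{\widehat M(\xi\mid x)}\Big)^2\in[0,2].$$

Whenever a transition $(x,\xi)$ is appended to the buffer, we charge $\varepsilon(x)$, computed from the buffer before the addition. Let $\mathrm{Err}_T$ be the expected total charge during the first $T$ steps. This is the ordinary online estimation error on the data that the LLM is shown. Nothing is assumed about its other predictions.

## 3 Algorithm

**Algorithm 1: The agent.**

1. **Input:** an error budget $\mathcal E\ge1$, the LLM, and a subroutine `Explore`. Start with an empty buffer $\mathcal D$.
2. **For** epochs $k=0,1,\dots$:
   1. Set the breadth $n_k=1+\lfloor\mathcal E^{-1}\sum_{j<k}\psi_j\rfloor$.
   2. At the current state $s$, call `Explore`$(\mathrm{LLM}(\mathcal D),s,n_k)$. It returns a distribution $p_k$ over plans and a price $\psi_k\in[0,1]$.
   3. Draw a plan from $p_k$ and follow it. After each step, end the epoch independently with probability $1-\gamma$.
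   4. Append the last transition of the epoch to $\mathcal D$.

**Architecture.** The agent keeps the memory buffer and the replanning loop of RAFA. It adds a price, which is computed from the predicted model alone. The breadth grows with the total price paid. Neither $T$ nor the volumes are inputs.

**Reasoning.** Given $(\widehat M,s,n)$, consider a list $\pi_1,\dots,\pi_n$ of deterministic stationary policies, with repetitions allowed. Sort their predicted occupancies at each $x$ as $\widehat d_{(1)}(x)\ge\dots\ge\widehat d_{(n)}(x)$, and set

$$F(\pi_1,\dots,\pi_n)=\sum_{i=1}^n\widehat J(\pi_i)+h\sum_x\sum_{j=1}^n\frac{\widehat d_{(j)}(x)}{j}.\tag{3}$$

Each pair $x$ acts as a voter who gives weight $1/j$ to its $j$-th best representative.

**Algorithm 2: The committee explorer.**

1. Start from any list. While replacing one member increases $F$ by more than $h/n$, make that replacement.
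2. Return the uniform distribution $p$ on the list, and $\psi=\frac1n\sum_x\max_i\widehat d^{\pi_i}(x)$.

Since $0\le F\le2hn$, there are at most $2n^2$ replacements. Finding one means maximizing a convex function of the occupancy, and we make no efficiency claim for this step. Section 4.5 gives efficient substitutes.

**Acting.** Because the epoch length is geometric, the stored pair has exactly the true occupancy $d^{p_k}$ as its law. This connects the error that matters for planning to the error that the LLM is charged.

## 4 Theoretical Analysis

We first state what the subroutine must achieve, and check that Bayesian LLMs have small error. We then give the regret bound, the lower bounds and the efficient variants.

### 4.1 Certified Exploration

Let $c_n\ge1$ be a sequence with $c_n/n$ nonincreasing, and define

$$\Psi_c(T,\mathcal E)=\min_{n\ge1}\{Tc_n/n+n\mathcal E\}.$$

**Definition 4.1 (Certified Explorer).** Let $\kappa\ge h$. An explorer is $(\kappa,c)$-certified for $M$ if the following holds for every $\widehat M$, $s$ and $n\le T$. With $\bar\varepsilon=\langle d^p,\varepsilon\rangle$, its output satisfies

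$$J(\pi^\star)-J(p)\le\kappa(\psi+n\bar\varepsilon),\tag{C1}$$

$$\psi\le\kappa(c_n/n+\bar\varepsilon).\tag{C2}$$

By (C1), regret is covered by the price or by prediction error. By (C2), a price larger than the true environment justifies also causes prediction error.

**Proposition 4.2.** With a $(\kappa,c)$-certified explorer, Algorithm 1 satisfies

$$\mathfrak R(T)\le Ch^2\kappa^2\log(2T)\,\Psi_c(T,\mathcal E)\,(1+\mathrm{Err}_T/\mathcal E).$$

*Proof.* See Appendix B.2.

### 4.2 Bayesian LLMs Have Small Error

**Proposition 4.3.** Let $\mathbb P_0$ be a prior on countably many MDPs. Suppose the LLM returns the mixture in which each $M'$ has weight proportional to $\mathbb P_0(M')\prod_{(x,\xi)\in\mathcal D}M'(\xi\mid x)$. Then Algorithm 1 has $\mathrm{Err}_T\le\log(1/\mathbb P_0(M))$ for every $T$ and every $M$ in the support.

*Proof.* This is the standard mixture bound. Over the stored transitions, the sum of $\log(M(\xi\mid x)/\widehat M(\xi\mid x))$ telescopes to at most $\log(1/\mathbb P_0(M))$. The coin that decides whether to store a transition is independent of its outcome. So each term has a Kullback–Leibler divergence as its conditional mean, and this is at least $\varepsilon(x)$. ∎

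Thus, for a discrete prior, the posterior alignment assumption of Liu et al. (2023) bounds the average of $\mathrm{Err}_T$ by the prior entropy.

### 4.3 Regret Bound

**Theorem 4.4.** For every MDP as in Section 2, every LLM, every $\mathcal E\ge1$ and every $T$, Algorithm 1 with the committee explorer satisfies

$$\mathfrak R(T)\le Ch^6\log(2T)\cdot\min_{n\ge1}\Big\{\frac{Tv_n}{n}+n\mathcal E\Big\}\cdot\Big(1+\frac{\mathrm{Err}_T}{\mathcal E}\Big).$$

*Proof.* See Appendix B.3.

The volumes here are those of the true environment. The predicted models may have arbitrarily large volumes.

Suppose $\mathrm{Err}_T\le\mathcal E\le T$. Up to the factor $h^6\log(2T)$, bounded volumes give regret $O(\sqrt{v_\infty T\mathcal E})$. Volumes $v_n=O(n^{1-\rho})$ with $0<\rho\le1$ give regret $O(T^{1/(1+\rho)}\mathcal E^{\rho/(1+\rho)})$. The same agent achieves all these rates.

### 4.4 Matching Lower Bounds

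A lower bound cannot hold for every kernel without modification, since the hard states might be visited only once. We therefore use the *betting version* of a kernel $P$, which has parameters $s_0,U,m$.

- The state evolves by $P$ and restarts at $s_0$ every $U$ steps.
- These rounds cycle through $m$ labels. The label and the clock are visible.
- Each action comes in two copies with the same transitions. One copy is called a bet.

**Theorem 4.5 (Every Kernel).** Let $P$ be any transition kernel, with volumes $v_n$. Let $T\ge T_0(\gamma)$ and $\log(2T)\le\mathcal E\le T$. There are a betting version of $P$, with volumes at most $Ch\log(2T)\,v_n$, and a prior on its rewards, with entropy at most $\mathcal E$, such that every agent has Bayesian regret at least

$$\frac{1}{Ch\log^2(2T)}\min_{n\ge1}\Big\{\frac{Tv_n}{n}+n\mathcal E\Big\}.$$

This holds even if the agent knows the dynamics and the prior.

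*Proof.* See Appendix B.5.

By Proposition 4.3, Theorem 4.4 matches this bound on the same instances, up to logarithms and powers of $h$. We next remove all assumptions on the dynamics. Define

$$\rho=\frac{\log(1/\gamma)}{\log A},\qquad\bar\rho=\min\{\rho,1\},\qquad\alpha=\frac1{1+\bar\rho}.$$

**Theorem 4.6 (Optimal Exponent).** Fix $A\ge2$ and $\gamma$. Let $T\ge T_0(\gamma)$ and $\log(2T)\le\mathcal E\le T$. Over all discrete priors of entropy at most $\mathcal E$ on MDPs with $A$ actions, the supremum of the optimal Bayesian regret is $\widetilde\Theta(T^\alpha\mathcal E^{1-\alpha})$.

*Proof.* See Appendix B.6.

The bounds of Liu et al. (2023) scale as the square root of $T$ times an entropy. Theorem 4.6 shows that this scaling needs only posterior alignment when $\gamma A\le1$. When $\gamma A>1$, no agent achieves it uniformly over priors.

### 4.5 Variants with Efficient Planning

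For the first variant, we relax the volume to

$$\bar v_n=\sup_s\inf_{Y\subseteq\mathcal X}\Big\{\sum_{x\in Y}\sup_\pi d_s^\pi(x)+n\sup_\pi d_s^\pi(\mathcal X\setminus Y)\Big\}.$$

It satisfies $v_n\le\bar v_n\le v_\infty$. The *toll explorer* (Algorithm 3) plans with an ordinary reward bonus. It uses convex optimization to discount predicted transitions that inflate the volume.

**Theorem 4.7.** Suppose $\mathcal X$ is finite and the predicted transition probabilities and mean rewards can be read. The toll explorer uses $\mathrm{poly}(|\mathcal X|,h,T)$ real-number operations and calls to an exact planner for known MDPs. For every MDP, every LLM and every $\mathcal E\ge1$, Algorithm 1 then satisfies

$$\mathfrak R(T)\le Ch^8\log^6(3|\mathcal X|)\log(2T)\,\Psi_{\bar v}(T,\mathcal E)\,(1+\mathrm{Err}_T/\mathcal E).$$

If the true transitions are deterministic, then $\bar v_n\le(1+h)v_n$.

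*Proof.* See Appendix B.7.

The *sampling explorer* (Algorithm 4) needs neither probabilities nor a planner. Its plans are randomized and time-dependent.

**Theorem 4.8.** Fix $A$ and $\gamma$, and let $1\le\mathcal E\le T$. For every MDP and every LLM, Algorithm 1 with the sampling explorer draws $(2hT)^{O(h\log(Ah))}$ samples from the LLM and satisfies

$$\mathfrak R(T)\le\widetilde O(T^\alpha\mathcal E^{1-\alpha})\,(1+\mathrm{Err}_T/\mathcal E).$$

*Proof.* See Appendix B.8.

## 5 Conclusions

Small online prediction error is enough to build an agent with provable regret, and the volumes of the true environment set the rate. Two questions remain. We have not optimized the dependence on the effective horizon. We also do not know whether the bound in terms of $v_n$ can be attained in polynomial time for general stochastic dynamics.

## Appendix A: More Algorithms

**Tolls.** Let $\Lambda=\log(3|\mathcal X|)$. A toll $\ell$ assigns a number in $[0,\Lambda]$ to each pair $x$ and each transition $(x,s')$. Along a trajectory, let $L_t=\sum_{j\le t}\ell(x_j)+\sum_{j<t}\ell(x_j,s_{j+1})$. Define

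$$d^\pi_\ell(x)=(1-\gamma)\,\widehat{\mathbb E}^\pi\sum_t\gamma^te^{-L_t}\mathbf 1\{x_t=x\},\qquad\mu_\ell(x)=\frac1{|\mathcal X|}+\max_\pi d^\pi_\ell(x).$$

Let $\bar\ell(x)=\ell(x)+\sum_{s'}\widehat P(s'\mid x)\ell(x,s')$. For a distribution $p$ over policies, define a bonus and a loss by

$$\beta_{\ell,p}=\frac{\mu_\ell}{\mu_\ell+n\widehat d^p}+h\bar\ell,\qquad\mathcal L(\ell,p)=\frac{\|\mu_\ell\|_1}{n}+h\langle\widehat d^p,\bar\ell\rangle.$$

**Algorithm 3: The toll explorer.** Start with $\ell_1=0$. The number $N$ is chosen in Appendix B.7.

1. For $j=1,\dots,N$, find a mixture $p_j$ of deterministic stationary policies with
$$\langle\widehat d^\pi-\widehat d^{p_j},\ \widehat r+h\beta_{\ell_j,p_j}\rangle\le h/n\quad\text{for all }\pi.\tag{4}$$
Then obtain $\ell_{j+1}$ by a projected subgradient step on $\mathcal L(\cdot,p_j)$.
2. Return $p=\frac1N\sum_jp_j$ and $\psi=\min\{1,\frac1N\sum_j\mathcal L(\ell_j,p_j)\}$.

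**Algorithm 4: The sampling explorer.**

1. Set $\psi=n^{-\bar\rho}$. Let $U$ be the least positive integer with $\gamma^U\le\psi$, and let $\mathcal G=\{2^j\psi:0\le j\le\lceil\log_2(h/\psi)\rceil\}$.
2. At each step $i=0,1,\dots$, every plan below draws a fresh estimate $\widetilde Q(s_i,\cdot)$ from Lemma B.3. It sets $\widetilde g_i(a)=\max_{a'}\widetilde Q(s_i,a')-\widetilde Q(s_i,a)$.
3. For $t<U$ and $\delta\in\mathcal G$, the plan $\pi_{t,\delta}$ chooses uniformly from $\{a:\gamma^i\widetilde g_i(a)\le\delta\}$ at steps $i\le t$. Afterwards it is greedy for $\widetilde Q$.
4. Let $p$ give mass $\psi/(2U\delta)$ to each $\pi_{t,\delta}$, and the remaining mass to the plan that is always greedy. Return $(p,\psi)$.

## Appendix B: Main Proofs

### B.1 Comparing the True and Predicted Models

Fix $M$, $\widehat M$ and a starting state. Let $u(x)$ be the total variation distance between $M(\cdot\mid x)$ and $\widehat M(\cdot\mid x)$. Then $u\le1$ and $u^2\le\varepsilon$.

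Replace $\widehat M$ by $M$ one time step at a time. Since continuation returns lie in $[0,h]$, this gives the simulation inequality

$$|J(\pi)-\widehat J(\pi)|\le h\langle\widehat d^\pi,u\rangle.\tag{5}$$

For $z,D\ge0$ and $u\in[0,1]$, we also have

$$zu\le\frac{z^2}{z+D}+Du^2.\tag{6}$$

Indeed, $2zu\le z^2/(z+D)+(z+D)u^2$ and $zu^2\le zu$.

**Lemma B.1 (Transfer).** For every policy $\pi$ and every $f:\mathcal X\to[0,1]$,

$$\langle\widehat d^\pi,f\rangle\le4\langle d^\pi,f\rangle+8h\langle d^\pi,\varepsilon\rangle.$$

*Proof.* Condition on the policy's internal randomness, and fix a length $g\ge1$. Let $q$ and $\widehat q$ be the probabilities of a history under the two models. Stop the history when $\widehat q>4q$ first holds, or after $g$ transitions. Call the stopping time $\sigma$.

Let $Z_t=\sqrt{\widehat q/q}$ after $t$ transitions. Under $M$, the conditional mean of $Z_{t+1}$ is $Z_t(1-\varepsilon(x_t)/2)$, and $Z_t\le2$ for $t<\sigma$. Summing over stopped histories,

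$$\sum(\sqrt{\widehat q}-\sqrt q)^2=2(1-\mathbb EZ_\sigma)=\mathbb E\sum_{t<\sigma}Z_t\varepsilon(x_t)\le2\,\mathbb E\sum_{t<g}\varepsilon(x_t).$$

A history with $\widehat q>4q$ contributes at least $\widehat q/4$ to the left side. All other stopped histories have length $g$ and satisfy $\widehat q\le4q$. Hence

$$\widehat{\mathbb E}f(x_{g-1})\le4\,\mathbb Ef(x_{g-1})+8\,\mathbb E\sum_{t<g}\varepsilon(x_t).$$

Average over $g$ with weights $(1-\gamma)\gamma^{g-1}$. ∎

Taking $f=u^2$ and averaging over $\pi\sim p$ gives

$$\langle\widehat d^p,u^2\rangle\le12h\bar\varepsilon.\tag{7}$$

### B.2 Proof of Proposition 4.2

Write $\Psi=\Psi_c(T,\mathcal E)$. Let $g_k=J(\pi^\star)-J(p_k)\in[0,1]$ and $\bar\varepsilon_k$ be evaluated at the start of epoch $k$. At most $T$ epochs start before time $T$, and each has $n_k\le T$. Summing over these epochs, put

$$G=\sum_kg_k,\qquad W=\sum_k\psi_k,\qquad S=\sum_k\bar\varepsilon_k.$$

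**The total price.** Let $n$ attain the minimum in $\Psi$. By the definition of $n_k$, the epochs with $n_k<n$ have total price at most $(n-1)\mathcal E+1\le n\mathcal E$. For the other epochs, use (C2) and the monotonicity of $c_n/n$. This gives

$$W\le n\mathcal E+\kappa Tc_n/n+\kappa S\le\kappa(\Psi+S).$$

**The total suboptimality.** Since $n_k\le1+W/\mathcal E$, condition (C1) gives $G\le\kappa(W+S+WS/\mathcal E)$. If $S\le\Psi$, it follows that

$$G\le3\kappa^2\Psi\,(1+S/\mathcal E).\tag{8}$$

If $S>\Psi$, we use $\Psi^2\ge T\mathcal E$, which holds because $c_n\ge1$. Then $G\le T\le\Psi S/\mathcal E$. So (8) holds on every sample path.

The pair stored in epoch $k$ has conditional law $d^{p_k}$, so its expected charge is $\bar\varepsilon_k$. At most one epoch is unfinished at time $T$. Therefore $\mathbb ES\le\mathrm{Err}_T+2$.

**The regret.** An epoch reaches its step $j$ with probability $\gamma^j$. Let $U=\lceil h\log(2T)\rceil$. By (1), the conditional expected regret of the whole epoch $k$ is

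$$\sum_{i\ge0}(i+1)\gamma^i\,\mathbb E^{p_k}\mathrm{gap}(x_i)\le Uh\,g_k+h^2(U+h)\gamma^U.$$

Since $\gamma^U\le1/T$, summing gives $\mathfrak R(T)\le Uh\,\mathbb EG+h^2(U+h)$. Now apply (8), with $\mathcal E\ge1$ and $\kappa\ge h$. ∎

### B.3 Proof of Theorem 4.4

We show that the committee explorer is $(24h^2,v)$-certified. Write $\widehat d_i=\widehat d^{\pi_i}$, and set

$$D=\sum_i\widehat d_i=n\widehat d^p,\qquad b(\pi)=\sum_x\frac{\widehat d^\pi(x)^2}{\widehat d^\pi(x)+D(x)}.$$

Note that $1/n\le\psi\le1$ and $\frac1n\sum_ib(\pi_i)\le\psi$.

**Swaps.** Fix $x$, and let $N(y)=|\{i:\widehat d_i(x)>y\}|$. Then

$$\sum_j\frac{\widehat d_{(j)}(x)}j=\int_0^\infty\sum_{j=1}^{N(y)}\frac1j\,dy.$$

Removing member $i$ decreases this quantity by $\int_0^{\widehat d_i(x)}dy/N(y)$. These decreases sum over $i$ to $\max_i\widehat d_i(x)$. After any removal, adding a policy with occupancy $z$ at $x$ increases the quantity by at least

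$$\int_0^z\frac{dy}{1+N(y)}\ge\frac{z^2}{z+D(x)}.$$

The inequality follows from Cauchy–Schwarz and $\int_0^\infty N(y)\,dy=D(x)$.

No replacement by $\pi^\star$ improves $F$ by more than $h/n\le h\psi$. Averaging over the member replaced, we obtain

$$\widehat J(\pi^\star)+h\,b(\pi^\star)\le\widehat J(p)+2h\psi.\tag{9}$$

**Condition (C1).** By (5) and (6), every policy satisfies

$$|J(\pi)-\widehat J(\pi)|\le h\,b(\pi)+hn\langle\widehat d^p,u^2\rangle.$$

Apply this to $\pi^\star$ and to each member. With (9) and (7), it gives

$$J(\pi^\star)-J(p)\le3h\psi+2hn\langle\widehat d^p,u^2\rangle\le3h\psi+24h^2n\bar\varepsilon.$$

**Condition (C2).** Partition $\mathcal X$ into sets $X_i$ on which $\widehat d_i$ is largest. By Lemma B.1,

$$n\psi=\sum_i\widehat d_i(X_i)\le4\sum_id^{\pi_i}(X_i)+8hn\bar\varepsilon\le4v_n+8hn\bar\varepsilon.$$

Proposition 4.2 completes the proof. ∎

### B.4 A Lower Bound for Betting Environments

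Consider known dynamics in which time is divided into rounds of $U$ steps. The rounds cycle through $m$ labels. The label and clock are part of the state, and the first state of a round depends only on its label. Some pairs are called bets, and every state has an action that is not a bet.

**Lemma B.2.** Suppose each label has $K$ disjoint sets of bets $X_1,\dots,X_K$. Suppose that for each $i$, some policy bets only in $X_i$ and achieves $\mathbb E\sum_{t<U}\gamma^t\mathbf 1\{x_t\in X_i\}\ge w$ within a round. Let $R=\lfloor T/(mU)\rfloor$, and assume $Rw\ge16hK$. Then there is a prior on rewards, of entropy at most $m\log(2K)$, under which every agent has Bayesian regret at least $m\sqrt{KRw}/640$.

*Proof.* Put $\tau=\lfloor Rw/(8K)\rfloor$ and $\Delta=1/(10\sqrt\tau)$. Then $\tau\ge Rw/(16K)\ge1$ and $\tau+h\le Rw/4$.

Independently for each label, draw $\theta=0$ with probability $1/2$, and otherwise draw $\theta$ uniformly from $\{1,\dots,K\}$. This prior satisfies the entropy bound. Set $X_0=\emptyset$. Rewards are Bernoulli, with mean $\frac12+\Delta$ on $X_\theta$, mean $\frac12-\Delta$ on other bets, and mean $\frac12$ elsewhere.

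Fix a label and condition on the parameters of all other labels. We bound the expected sum of gaps in its first $R$ rounds. Let $N_i$ count the bets in $X_i$ during these rounds, and let $\mathbb P_i$ be the law given $\theta=i$.

*Case 1: $\mathbb E_0\sum_iN_i\ge K\tau/8$.* When $\theta=0$, every bet has gap $\Delta$. So the expected gap sum under $\mathbb P_0$ is at least $\Delta K\tau/8=K\sqrt\tau/80$.

*Case 2: $\mathbb E_0\sum_iN_i<K\tau/8$.* By Markov's inequality, the average over $i$ of $\mathbb P_0(N_i\ge\tau)$ is at most $1/8$. Stop the history at the $\tau$-th bet in $X_i$, or at the end of these rounds. The stopped laws under $\mathbb P_0$ and $\mathbb P_i$ have Kullback–Leibler divergence at most $17\Delta^2\tau=0.17$. By Pinsker's inequality, their total variation distance is below $3/8$. So the average over $i$ of $\mathbb P_i(N_i<\tau)$ is at least $1/2$.

Now work under $\mathbb P_i$. The gap sum of a round is at least its discounted gap sum. The next round starts from a fixed state. Hence, given the past, the expected discounted gap sum equals the optimal discounted reward of the round minus the agent's. This is at least $\Delta$ times the difference between $w$ and the expected discounted number of bets in $X_i$.

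Call a round early if fewer than $\tau$ bets in $X_i$ precede it. This is known when the round starts. The discounted counts of all early rounds sum to at most $\tau+h$, and all $R$ rounds are early if $N_i<\tau$. The expected gap sum is therefore at least

$$\Delta\big(Rw\,\mathbb P_i(N_i<\tau)-\tau-h\big).$$

Its average over $i$ is at least $\Delta Rw/4\ge K\sqrt\tau/5$.

In either case the label contributes at least $K\sqrt\tau/160\ge\sqrt{KRw}/640$ under the prior. Sum over the labels. ∎

### B.5 Proof of Theorem 4.5

Let $\Lambda=\log(4T)$ and $U=\lceil h\Lambda\rceil$, so that $\gamma^U\le1/(4T)$. Set

$$m=\min\Big\{\Big\lfloor\frac{\mathcal E}{\log(2T)}\Big\rfloor,\ \Big\lfloor\frac{T}{U\lceil32\Lambda\rceil}\Big\rfloor\Big\},\qquad R=\Big\lfloor\frac T{mU}\Big\rfloor.$$

For $T\ge T_0(\gamma)$ we have $m\ge1$. Moreover $R\ge32\Lambda$, $T\le2RmU$ and $\mathcal E\le66mU\Lambda$.

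Let $n$ be the largest integer with $Rv_n\ge32\Lambda n^2$. Then $1\le n\le T$. Since $n+1$ fails this condition,

$$\Psi_v(T,\mathcal E)\le\frac{Tv_{n+1}}{n+1}+(n+1)\mathcal E\le260\,mnU\Lambda.\tag{10}$$

Choose $s_0$, policies $\pi_i$ and disjoint sets $X_i$ with $\sum_{i\le n}d^{\pi_i}_{s_0}(X_i)\ge\frac34v_n$. Let $w_i$ be the expected discounted number of visits of $\pi_i$ to $X_i$ in the first $U$ steps. Truncation loses at most $n\gamma^U\le1/4$ of occupancy, so $\sum_iw_i\ge hv_n/2$.

Order the $w_i$ decreasingly. Since $\sum_{j\le n}1/j\le\Lambda$, some $K\le n$ has $Kw_K\ge hv_n/(2\Lambda)$. With $w=w_K$, we get $KRw\ge16hn^2$, and hence $Rw\ge16hK$.

Apply Lemma B.2 to the betting version with parameters $s_0,U,m$, using the bets whose underlying pair lies in $X_i$. Every agent has Bayesian regret at least $mn/160$. With (10), this proves the lower bound.

It remains to bound the volumes of the betting version. From any state, split the future into rounds, the first possibly partial. Each starts at a fixed time offset $o$ from a fixed state. Fix a round, a clock value and a choice of whether to bet. The corresponding part of any occupancy is at most $\gamma^o$ times an occupancy of $P$ from that state. Each round has at most $2U$ such parts, and $\sum_o\gamma^o\le1+1/(1-\gamma^U)\le3$. So for every $j$, the $j$-th volume is at most $6Uv_j$. ∎

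### B.6 Proof of Theorem 4.6

**Upper bound.** For every policy, $\mathbb P^\pi(x_t=x)$ is at most $A^{t+1}$ times its value under uniformly random actions. Hence

$$v_n\le(1-\gamma)\sum_t\gamma^t\min\{A^{t+1},n\}=O_{A,\gamma}\big(n^{1-\bar\rho}\log(2n)\big).$$

Take $n=\lceil(T/\mathcal E)^\alpha\rceil$ in Theorem 4.4, and average over the prior using Proposition 4.3.

**Lower bound.** In each round, let the first $U-1$ actions descend an $A$-ary tree. At each leaf, one action is a bet. This gives $K=A^{U-1}$ sets of bets, with $w=\gamma^{U-1}=K^{-\rho}$. Take

$$m=\min\{\lfloor\mathcal E/\log(2T)\rfloor,\ \lfloor T/(17h)\rfloor\}=\widetilde\Theta(\mathcal E).$$

The condition of Lemma B.2 reads $\lfloor T/(mU)\rfloor\ge16hK^{1+\rho}$. It implies $K\le T$, so the entropy is at most $\mathcal E$.

The choice $U=1$ satisfies the condition and gives regret $\widetilde\Omega(\sqrt{T\mathcal E})$. The largest admissible $U$ is $O(\log T)$, and by maximality it has $K=\widetilde\Omega((T/m)^{1/(1+\rho)})$. It gives regret at least

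$$mK/160=\widetilde\Omega\big(T^{1/(1+\rho)}\mathcal E^{\rho/(1+\rho)}\big).$$

The larger of the two bounds has exponent $\alpha$. ∎

### B.7 Proof of Theorem 4.7

**Computation.** We use two standard facts about compact convex sets of diameter $R$.

- For a concave function $\Phi$ with $L$-Lipschitz gradient, one of the first $N$ Frank–Wolfe iterates $d$ satisfies $\max_{d'}\langle d'-d,\nabla\Phi(d)\rangle=O(LR^2/N)$ (Jaggi, 2013).
- On any sequence of $N$ convex $L$-Lipschitz losses, projected subgradient descent with step size $R/(L\sqrt N)$ has average regret $O(LR/\sqrt N)$ (Zinkevich, 2003).

On the polytope of predicted occupancies, apply the first fact to

$$\Phi(d)=\langle d,\widehat r+h^2\bar\ell\rangle+\frac hn\sum_x\mu_\ell(x)\log\big(\mu_\ell(x)+nd(x)\big).$$

Its gradient at $\widehat d^p$ is $\widehat r+h\beta_{\ell,p}$, and it is $hn|\mathcal X|$-Lipschitz. Each iteration is one planning call. So (4) is reached with polynomially many calls.

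Next, $\max_\pi d^\pi_\ell(x)$ is the optimal value of a known MDP in which tolls act as killing probabilities. It is convex in $\ell$, being a maximum of nonnegative combinations of exponentials of linear functions. The gradient for a maximizing policy is a subgradient. It can be computed by solving linear systems, and its $\ell_1$-norm is at most $(1-\gamma)\sum_t\gamma^t(2t+1)\le2h$. Since $\mathcal L$ is affine in $p$, the second fact gives an $N=\mathrm{poly}(|\mathcal X|,h,n)$ such that

$$\psi\le\mathcal L(\ell,p)+1/n\quad\text{for every toll }\ell.\tag{11}$$

**Condition (C1).** Since $1-e^{-L_t}\le L_t$, we have $\|\widehat d^\pi-d_\ell^\pi\|_1\le h\langle\widehat d^\pi,\bar\ell\rangle$. Also $d^\pi_\ell\le\min\{\widehat d^\pi,\mu_\ell\}$. Applying (6) with $z=d^\pi_{\ell_j}(x)$ and $D=n\widehat d^{p_j}(x)$ therefore gives, for every $\pi$,

$$\langle\widehat d^\pi,u\rangle\le\langle\widehat d^\pi,\beta_{\ell_j,p_j}\rangle+n\langle\widehat d^{p_j},u^2\rangle.$$

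Use this in (5), for $\pi^\star$ and for $p_j$, and apply (4). Both $\langle\widehat d^{p_j},\beta_{\ell_j,p_j}\rangle$ and $1/n$ are at most $\mathcal L(\ell_j,p_j)$. Hence

$$J(\pi^\star)-J(p_j)\le3h\,\mathcal L(\ell_j,p_j)+2hn\langle\widehat d^{p_j},u^2\rangle.$$

Average over $j$ and use (7). If $\psi<1$, this proves (C1) with constant $24h^2$. If $\psi=1$, then (C1) is trivial.

**Condition (C2).** Fix $Y\subseteq\mathcal X$, and let $U=\lceil h\Lambda\rceil$. In (11), take

$$\ell(x)=\Lambda\mathbf 1\{x\notin Y\},\qquad\ell(x,s')=\Lambda\mathbf 1\{\widehat P(s'\mid x)>e^{1/U}P(s'\mid x)\}.$$

A path with no toll and at most $U$ transitions has predicted probability at most $e$ times its true probability. Paths with a toll contribute at most $e^{-\Lambda}$ to $d^\pi_\ell(x)$. Longer paths contribute at most $\gamma^U\le e^{-\Lambda}$. Thus

$$\|\mu_\ell\|_1\le e\sum_{x\in Y}\sup_\pi d^\pi(x)+2.$$

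On a tolled transition, $(\sqrt{\widehat P}-\sqrt P)^2\ge(1-e^{-1/(2U)})^2\widehat P\ge\widehat P/(16U^2)$. Marginalizing out the reward does not increase Hellinger distance. So the predicted probability of a tolled transition from $x$ is at most $16U^2\varepsilon(x)$. Applying Lemma B.1 to this probability and to $\mathbf 1\{x\notin Y\}$ gives

$$\langle\widehat d^p,\bar\ell\rangle\le\Lambda\Big(4\sup_\pi d^\pi(\mathcal X\setminus Y)+(64U^2+16h)\bar\varepsilon\Big).$$

Optimizing over $Y$ proves (C2) with $c=\bar v$ and $\kappa=Ch^3\Lambda^3$. Proposition 4.2 now gives the regret bound.

**Deterministic transitions.** Let $\mathrm{dist}(x)$ be the earliest time at which $x$ can be played from $s$. Then $\sup_\pi d^\pi(x)\ge\gamma^{\mathrm{dist}(x)}/h$. Let $Y$ consist of the $n$ nearest reachable pairs, or all of them if there are fewer. Then $\sum_{x\in Y}\sup_\pi d^\pi(x)\le v_n$.

If some reachable pair lies outside $Y$, let $t$ be the largest distance in $Y$. Then $d^\pi(\mathcal X\setminus Y)\le\gamma^t$ for every $\pi$, and $n\gamma^t\le hv_n$. Hence $\bar v_n\le(1+h)v_n$. ∎

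### B.8 Proof of Theorem 4.8

We first include a short analysis of the multilevel estimator of Beck et al. (2023).

**Lemma B.3.** For any state $s$ and any $\psi\in(0,1]$, one can compute $\widetilde Q(s,\cdot)\in[0,h]^A$ with $\mathbb E\max_a|\widetilde Q(s,a)-\widehat Q^\star(s,a)|\le\psi$, using $(2h/\psi)^{O(h\log(Ah))}$ samples from $\widehat M$.

*Proof.* Let $b=\lceil144Ah^2\rceil$ and $\zeta=(1+\gamma)/2$. Define random estimates recursively, with $\mathsf Q_0=0$ and $\mathsf V_l=\max_a\mathsf Q_l(\cdot,a)$. For a sample $(r,s')\sim\widehat M(\cdot\mid s,a)$, let $Y_0=r$, and let $Y_l=\gamma(\mathsf V_l(s')-\mathsf V_{l-1}(s'))$ for $l\ge1$, using fresh recursive calls. Let $\mathsf Q_k(s,a)$ be the sum over $l<k$ of the average of $b^{k-l}$ independent copies of $Y_l$. Its mean is $\mathbb E[r+\gamma\mathsf V_{k-1}(s')]$.

Let $\eta_k$ be the supremum over $s$ of the $L^2$-norm of $\max_a|\mathsf Q_k(s,a)-\widehat Q^\star(s,a)|$. We prove $\eta_k\le h\zeta^k$ by induction. The case $k=0$ is clear. The induction hypothesis gives $\|Y_l\|_2\le3h\zeta^l$ for $l<k$. Separating bias from noise,

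$$\eta_k\le\gamma h\zeta^{k-1}+3h\sqrt A\sum_{l<k}\zeta^lb^{-(k-l)/2}\le\zeta^{k-1}\big(\gamma h+6h\sqrt{A/b}\big)\le h\zeta^k.$$

Let $N_k$ count the samples used for all actions at a state, with $N_0=N_{-1}=0$. Then $N_k\le A\sum_{l<k}b^{k-l}(1+N_l+N_{l-1})$, so $N_k\le(4Ab)^k$ by induction. Take $k=\lceil2h\log(h/\psi)\rceil$ and clip to $[0,h]$. ∎

Since $\psi\ge1/T$, the lemma gives the sample count in the theorem. Condition (C2) holds with $c_n=n^{1-\bar\rho}$. It remains to prove (C1).

By (1) in $\widehat M$ and Lemma B.3, the plan $\pi_{t,\delta}$ has predicted suboptimality at most $U\delta+2h\psi$. The greedy plan has at most $2h\psi$. So

$$\widehat V^\star-\widehat V^p\le(U|\mathcal G|+2h)\psi.\tag{12}$$

Now run $\pi^\star$ in $\widehat M$, and draw an estimate $\widetilde Q$ at each step although the policy ignores it. Write $u_t=u(x_t)$. Let $\delta_t$ be the smallest element of $\mathcal G$ that is at least $\max_{i\le t}\gamma^i\widetilde g_i(a_i)$. Then $\delta_t\le\psi+2\sum_i\gamma^i\widetilde g_i(a_i)$, so (1) gives

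$$\tfrac12\widehat{\mathbb E}^{\pi^\star}\delta_t\le\widehat V^\star-\widehat V^{\pi^\star}+3h\psi.$$

On the event $\delta_t=\delta$, the plan $\pi_{t,\delta}$ would choose each of $a_0,\dots,a_t$ with probability at least $1/A$. Therefore, for $t<U$,

$$\widehat{\mathbb E}^{\pi^\star}\frac{u_t^2}{\delta_t}\le A^{t+1}\sum_{\delta\in\mathcal G}\frac1\delta\,\widehat{\mathbb E}^{\pi_{t,\delta}}u_t^2\le\frac{2UA^{t+1}}\psi\,\widehat{\mathbb E}^pu_t^2.$$

By (5), the bound $\gamma^U\le\psi$ and the arithmetic–geometric mean inequality,

$$V^\star-\widehat V^{\pi^\star}\le h^2\psi+\sum_{t<U}\widehat{\mathbb E}^{\pi^\star}\Big[\frac{\delta_t}{2U}+\frac{Uh^2\gamma^{2t}u_t^2}{2\delta_t}\Big].$$

For $t<U$ we have $(\gamma A)^t/\psi\le n$. If $\rho\ge1$, this is because $\gamma A\le1$. If $\rho<1$, then $\gamma^t\ge\psi$ gives $(\gamma A)^t\le\psi^{1-1/\rho}=n\psi$. Combining the last three displays,

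$$V^\star-\widehat V^\star\le4h^2\psi+AU^2h^3n\langle\widehat d^p,u^2\rangle.\tag{13}$$

Finally, (5) and $u\le1/n+nu^2$ give

$$\widehat V^p-V^p\le h^2\psi+h^2n\langle\widehat d^p,u^2\rangle.\tag{14}$$

Add (12), (13) and (14), and use (7). This proves (C1) with $\kappa=O_{A,\gamma}(\log^2(2T))$. Apply Proposition 4.2, and bound $\Psi_c$ by taking $n=\lceil(T/\mathcal E)^\alpha\rceil$. ∎
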